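\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
 \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Optimal dimension reduction of contracting state-affine systems and the price of strong universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limits of Johnson-Lindenstrauss reduction are determined for normalized state-affine systems (SAS) with bounded scalar inputs, linear readouts, and a state map that contracts the Euclidean norm at rate $\rho$. Fix the polynomial degree $p$ and let $\theta=\log(1/\rho)/\log(p+1)$. When such a system, of arbitrary dimension, is replaced by the best SAS of dimension $k$, the worst-case uniform error is $k^{-\min\{4\theta,\,2\theta+1/2\}+o(1)}$. Random projections attain this rate, and it cannot be improved even if the original dimension is only $k(\log k)^2$. The exact exponent is also found in every $L^r$ norm, $r\geq2$, for the least favorable i.i.d.\ inputs. Reservoirs whose state equation does not depend on the target, random or not, have optimal rate $k^{-\theta}$. Hence, for long memory ($\rho\geq(p+1)^{-1/4}$), the dimension of the truncated discrete-time signature can be reduced to its fourth root and no further, up to subpolynomial factors, and this requires adapting the state equation. When the degree is polynomial in the original dimension $N$ and at least $4N^2$, the limiting error is an explicit staircase: retaining a fixed number $j$ of steps of memory takes dimension $N^{1-1/j}$, up to logarithmic factors. The main lower bounds combine a multiplicative capacity inequality with quantum expanders.
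\end{abstract}

\begin{IEEEkeywords}
Reservoir computing, state-affine system, SigSAS, Johnson-Lindenstrauss Lemma, model reduction, strong universality, tensor train, quantum expander.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{state-space} model of an input/output system summarizes the past in a vector, and the dimension of that vector governs the cost of storing, simulating, and training the model. It is therefore a basic problem to find how small this dimension can be for a prescribed accuracy.

The problem takes a special form in {\it reservoir computing} \cite{Maass,Jaeger}, where the state equation is drawn at random and only a linear readout is fitted. Approximation bounds are available for random echo state networks \cite{GGO}, and universality is known for the {\it state-affine systems (SAS)} \cite{GO}, whose state map is affine in the state and polynomial in the input. The SAS family contains the bilinear systems of control theory \cite{Sontag}, and recursions of the same form underlie selective state-space models \cite{Cirone}.

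Cuchiero, Gonon, Grigoryeva, Ortega, and Teichmann \cite{CGGOT} proposed a geometric account of random reservoirs. They built a {\it signature SAS (SigSAS)} of dimension $(p+1)^{l+1}$ that generates the Volterra expansions of degree $p$ and lag $l$. It is {\it strongly universal}, meaning that one state equation serves all targets. They then compressed it with the Johnson-Lindenstrauss (JL) Lemma \cite{JL}, through a general theorem on the projection of contracting dynamics \cite[Theorem III.5]{CGGOT}, with the aim of reaching a logarithmic dimension. For a Gaussian projection from dimension $N$ to dimension $k$, however, that theorem needs a contraction rate of order at most $k/N$, and its error bounds grow like a power of $N$. Later work avoids the projection by using a kernel \cite{Volterra}, or recovers exponentially many signature terms from the whole flow of a small nonlinear system, over all initial conditions \cite{Gluckstad}. This leaves two questions. {\it How far can contracting dynamics really be compressed? How much of that compression is compatible with strong universality?}

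Several neighboring theories bear on these questions. The minimal dimension of an exact realization is the rank of a Hankel matrix \cite{Fliess,Sontag}. Balanced truncation \cite{Petreczky}, singular value automata \cite{Balle}, and tensor-train truncation \cite{Oseledets} bound quadratic errors by singular values. In the uniform norm, the JL Lemma gives low-rank approximations of matrices of inner products \cite{Srebro}. Budzinskiy \cite{Budzinskiy} extended this to tensor trains, with an error proportional to the product of the Frobenius norms of the factors. That is the closest result to our upper bounds, but for an $N$-dimensional contraction each of those norms can be of order $\sqrt N$. We know of no earlier result that identifies the optimal uniform rate.

In this paper we answer both questions, in the worst case, for SAS with bounded scalar inputs, linear readouts, and Euclidean contraction rate $\rho$. For a fixed degree $p$, put $\theta=\log(1/\rho)/\log(p+1)$. First, we note that the best error of a strongly universal reservoir of dimension $k$ has order $k^{-\theta}$, which the SigSAS already attains. Second, we project each term of the Volterra expansion once, halfway through its memory, and realize the two halves again from scratch. This gives the uniform error
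\begin{equation}\label{intro}
k^{-\min\{4\theta,\;2\theta+1/2\}+o(1)},
\end{equation}
whatever the original dimension. Third, we prove that no SAS of dimension $k$ does better, even for targets of dimension $k(\log k)^2$, and we find the corresponding exponent in all the $L^r$ norms with $r\geq2$ (Theorem \ref{main}). The proof rests on an inequality showing that a small SAS which tracks a larger one loses a fixed fraction of its capacity at every step. Finally, for degrees that are at least $4N^2$ and polynomial in $N$, we compute the limiting error itself (Theorem \ref{stair}). In that regime a polylogarithmic dimension retains at most one step of memory.

The outcome is that {\it for fixed degree and long memory, the dynamic counterpart of the logarithm in the JL Lemma is a fourth root, and leaving the state equation untrained raises the required dimension to its fourth power}.

\section{State-affine systems and the reduction problem}

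Inputs are sequences ${\bf z}\in K:=[-1,1]^{\mathbb{Z}_-}$, with $\mathbb{Z}_-=\{\ldots,-1,0\}$. We identify a causal and time-invariant filter with the functional $H:K\to\R$ that gives its output at time zero. The symbols $\|\cdot\|$, $\vertiii{\cdot}$, and $\|\cdot\|_F$ denote the Euclidean, operator, and Frobenius norms, and $\|\cdot\|_\infty$ is the supremum over all inputs.

A SAS of dimension $N$ and degree $p$ is a system
\begin{equation}\label{sas}
{\bf x}_t=A(z_t){\bf x}_{t-1}+{\bf b}(z_t),\qquad y_t=\langle{\bf w},{\bf x}_t\rangle,
\end{equation}
with states in $\R^N$, where $A$ and ${\bf b}$ are polynomials of degree at most $p$. It is {\it contracting} if $\max_{|z|\leq1}\vertiii{A(z)}<1$. In that case it has a unique bounded solution for each input, it has fading memory \cite{GO}, and its functional is
\begin{align}
H({\bf z})&=\sum_{T\geq1}h_T(z_{-T+1},\ldots,z_0),\label{series}\\
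h_T(s_1,\ldots,s_T)&:=\langle{\bf w},A(s_T)\cdots A(s_2){\bf b}(s_1)\rangle.\nonumber
\end{align}

Given $p\geq1$ and $0<\rho<1$, we write
\begin{equation*}
q:=p+1,\qquad\theta:=\log(1/\rho)/\log q,
\end{equation*}
so that $\rho=q^{-\theta}$. The {\it target class} $\cS_N$ consists of the functionals of the SAS of degree $p$ and dimension at most $N$ with
\begin{equation*}
\vertiii{A(z)}\leq\rho,\quad\|{\bf b}(z)\|\leq1,\quad\|{\bf w}\|\leq1\qquad(|z|\leq1).
\end{equation*}
For these systems $|h_T|\leq\rho^{T-1}$. The {\it reduced class} $\cR_k$ consists of the functionals of all contracting SAS of dimension at most $k$, with no restriction on the degree or on the norms of ${\bf b}$ and ${\bf w}$. We study the {\it optimal reduction errors}
\begin{align*}
\cE_\infty(N,k)&:=\sup_{H\in\cS_N}\inf_{G\in\cR_k}\|H-G\|_\infty,\\
\cE_r(N,k)&:=\sup_\mu\sup_{H\in\cS_N}\inf_{G\in\cR_k}\|H-G\|_{r,\mu},\quad2\leq r<\infty.
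\end{align*}
Here $\mu$ ranges over the probability laws on $[-1,1]$, and $\|\cdot\|_{r,\mu}$ is the $L^r$ norm for i.i.d.\ inputs with law $\mu$. These errors are nondecreasing in $r$ and in $N$.

\subsection{Strongly universal reservoirs}

A reservoir that is fixed before the target is known provides a state functional $X:K\to\R^k$. We allow any bounded measurable $X$, so the next statement applies to every architecture. Its lower bound uses a classical orthogonality argument (compare \cite{Barron}).

\begin{proposition}\label{universal}
{\bf (i)} The linear readouts of the SigSAS of dimension $k=q^{l+1}$ approximate every $H\in\bigcup_N\cS_N$ uniformly within $k^{-\theta}/(1-\rho)$.

{\bf (ii)} There is a law $\mu$ with the following property. If $N\geq2^q(1+\log_q2k)$, then for every $X:K\to\R^k$ there is $H\in\cS_N$ with
\begin{equation*}
\inf_{W\in\R^k}\|H-\langle W,X\rangle\|_{2,\mu}\geq2^{-(q+1)/2}(2k)^{-\theta}.
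\end{equation*}
If $X$ is random, a deterministic $H$ satisfies this bound in root mean square over $X$.
\end{proposition}

Thus, on this class, no target-independent projection of the SigSAS saves more than a constant factor in dimension.

\subsection{Chains}

A {\it chain} (or tensor train) of length $T$ is a function
\begin{equation*}
g(s_1,\ldots,s_T)=B_T(s_T)\cdots B_1(s_1),
\end{equation*}
where $B_t$ takes values in the $k_t\times k_{t-1}$ matrices and $k_0=k_T=1$. The numbers $k_t$ are its {\it widths} and $k_1+\cdots+k_T$ is its {\it size}. It is a {\it $p$-chain} if all the $B_t$ are polynomials of degree at most $p$. The zero function counts as a $p$-chain of size zero. We regard a chain as a functional by evaluating it at $(z_{-T+1},\ldots,z_0)$. The following elementary facts connect chains with SAS. Part (ii) is the usual rank factorization \cite{Fliess,Oseledets}.

\begin{lemma}\label{chains}
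{\bf (i)} A sum of $p$-chains of total size at most $k$ belongs to $\cR_k$, and has a realization of degree $p$ with $\vertiii{A(z)}\leq\rho$. If a $p$-chain $g$ has length $T$, size $N$, and $\vertiii{B_t(s)}\leq1$ for all $t$ and $|s|\leq1$, then $\rho^{T-1}g\in\cS_N$.

{\bf (ii)} Let $F:\R^a\to\R^m$ be a nonzero polynomial of degree at most $p$ in each variable. Then $F=B_a(s_a)\cdots B_1(s_1)$, with factors of degree at most $p$ and dimensions $k_0=1$, $k_a=m$, and $k_1+\cdots+k_{a-1}\leq4\sqrt{mq^a}$.

{\bf (iii)} If $G\in\cR_k$ and the inputs $z_t$ with $t\leq-T$ are frozen, then $G$ is a chain of widths at most $k+1$ in the remaining inputs.
\end{lemma}

\section{Johnson-Lindenstrauss reduction at fixed degree}

\subsection{Projection of one term of the expansion}

We use the JL Lemma in the following form. There is an absolute constant $C_0\geq1$ such that, if $\Lambda\geq1$, $m\geq C_0\Lambda$, and $\mathcal X,\mathcal Y\subset\R^N$ have at most $e^\Lambda$ points each, then an $m\times N$ matrix $f$ with independent ${\rm N}(0,1/m)$ entries satisfies, with probability at least $1/2$,
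\begin{align}
|\langle{\bf y},(\mathbb I-f^\top f){\bf x}\rangle|&\leq\sqrt{C_0\Lambda/m}\;\|{\bf x}\|\|{\bf y}\|,\label{jl1}\\
\|f^\top f{\bf x}\|&\leq\sqrt{C_0(1+N/m)}\;\|{\bf x}\|,\label{jl2}
\end{align}
for all ${\bf x}\in\mathcal X$ and ${\bf y}\in\mathcal Y$. The first inequality is the polarized JL Lemma. The second follows from $\|f{\bf x}\|\leq2\|{\bf x}\|$ and Gordon's bound $\E\vertiii{f}\leq1+\sqrt{N/m}$ (see \cite{Vershynin}). Put $\Lambda_T:=T\log(5pT)$.

\begin{proposition}\label{three}
Let $h_T$ be a term in the expansion \eqref{series} of some $H\in\cS_N$.

{\bf (i)} $h_T$ is a $p$-chain of size at most $5q^{T/2}$.

{\bf (ii)} Let $T\geq2$, $a=\lceil T/2\rceil$, and $1\leq m\leq q^a$. There is a $p$-chain $g$ of size at most $10\sqrt{mq^a}$ with
\begin{equation*}
\|h_T-g\|_\infty\leq2\rho^{T-1}\sqrt{C_0\Lambda_T/m}.
\end{equation*}

{\bf (iii)} For every $m\geq1$ and every law $\mu$ there is a $p$-chain $g$ of size at most $Tm$ with
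\begin{equation*}
\|h_T-g\|_{r,\mu}\leq2T\rho^{T-1}m^{-1/r},\qquad2\leq r<\infty.
\end{equation*}
\end{proposition}

None of these bounds involves $N$. Part (ii) is where the fourth root appears. A single projection, as in \cite{Srebro}, splits $h_T$ into $m$ products of functions of about $T/2$ variables, and each of those functions can be realized in dimension about $q^{T/4}$. Part (iii) is a version of the sequential truncation in \cite{Oseledets}.

\subsection{A multiplicative capacity inequality}

The proof of part (ii) shows that, across any single instant, $h_T$ has a uniform approximation of rank $O(T\log T)$ with error a small multiple of $\rho^{T-1}$. At that accuracy, an exponential lower bound cannot come from the rank of one Hankel matrix. It has to accumulate losses over time.

Let $\xi$ be a random variable with finitely many values and let $U(\xi)$ be an orthogonal $d\times d$ matrix. Define $\Phi(X):=\E[U(\xi)XU(\xi)^\top]$. We call $U$ a {\it $\lambda$-expander} if
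\begin{equation*}
\|\Phi(X)\|_F\leq\lambda\|X\|_F\quad\mbox{whenever }\Tr X=0.
\end{equation*}
This is the notion of quantum expander in \cite{Hastings}.

\begin{theorem}\label{capacity}
Let $U$ be a $\lambda$-expander in dimension $d$, let $\xi_1,\ldots,\xi_L$ be independent copies of $\xi$, and let
\begin{equation*}
\varphi=\langle{\bf v},U(\xi_L)\cdots U(\xi_1){\bf u}\rangle,\qquad\|{\bf u}\|,\|{\bf v}\|\leq1.
\end{equation*}
Every chain $g(\xi_1,\ldots,\xi_L)$ with widths $k_0,\ldots,k_L$ satisfies
\begin{equation}\label{capineq}
\big(\E[g\varphi]\big)^2\leq\E[g^2]\prod_{t=1}^L\Big(\lambda+\frac{\sqrt{k_{t-1}k_t}}{d}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The information processing capacity of a system is bounded by its dimension \cite{Dambre}, by an application of Bessel's inequality at one instant. For a SAS, information lost by the linear span of the states cannot be recovered later, so the argument can be iterated. The spectral step of our proof follows the classical estimate for an expander walk confined to small sets \cite{HLW}. A related inductive bound, for the overlap of a matrix product state with a product of entangled pairs, appears in \cite{SW}.
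\end{remark}

\subsection{The fourth-root law}

The following is our main result. We use the convention $1/\infty=0$.

\begin{theorem}\label{main}
Fix $p\geq1$, $0<\rho<1$, and $2\leq r\leq\infty$, and define
\begin{equation*}
\gamma_r:=\min\Big\{2\theta+\frac12,\;4\theta+\frac{1-4\theta}{r}\Big\}.
\end{equation*}

{\bf (i)} There is $C=C(p,\rho,r)$ such that, for all $N\geq1$ and $k\geq2$,
\begin{equation*}
\cE_r(N,k)\leq Ck^{-\gamma_r}(\log k)^{\gamma_r+3}.
\end{equation*}
The reduced systems can be chosen of degree $p$ and with contraction rate $\rho$.

{\bf (ii)} For every $\eta>0$ there is $k_0$ such that, for all $k\geq k_0$ and $N\geq k(\log k)^2$,
\begin{equation*}
\cE_r(N,k)\geq k^{-\gamma_r-\eta}.
\end{equation*}
\end{theorem}

For $r=\infty$ this is \eqref{intro}. At the level of exponents, lowering the dimension by a factor $(\log k)^2$ costs as much as lowering it from infinity. The behavior changes at $\rho=q^{-1/4}$, which is about $0.84$ for bilinear systems. For smaller $\rho$, all the norms share the exponent $2\theta+1/2$. For larger $\rho$ they separate, and $\gamma_r\to1/r$ as $\rho\to1$.

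Let $k_{\rm univ}(\epsilon)$ be the least $k$ for which the linear readouts of a single $X:K\to\R^k$ approximate all of $\bigcup_N\cS_N$ uniformly within $\epsilon$. Let $k_{\rm adapt}(\epsilon)$ be the least $k$ with $\sup_N\cE_\infty(N,k)\leq\epsilon$. Inverting the bounds in Proposition \ref{universal} and Theorem \ref{main} gives the price of strong universality.

\begin{corollary}
Fix $p$ and $\rho$. As $\epsilon\to0$, $k_{\rm univ}(\epsilon)$ has order $\epsilon^{-1/\theta}$, the SigSAS attains this order, and
\begin{equation*}
k_{\rm univ}(\epsilon)=k_{\rm adapt}(\epsilon)^{\min\{4,\;2+1/(2\theta)\}+o(1)}.
\end{equation*}
The limiting exponent equals $4$ exactly when $\rho\geq(p+1)^{-1/4}$.
\end{corollary}

\begin{remark}
Part (ii) of Theorem \ref{main} uses the reduced system only through Lemma \ref{chains}(iii). It therefore holds for all causal recursions that are affine in the state and have a linear readout, even if they are time-varying or nonpolynomial in the input. It also uses only $q$ input values. The whole theorem thus holds, with the same proof, for switched systems on an alphabet of $q$ letters.
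\end{remark}

\begin{remark}
The reduced system in part (i) is not the projected state map $f\circ F(f^\top\cdot,z)$ of \cite{CGGOT}, and we claim no bound on the norm of its readout. Our lower bounds are compatible with the inequalities proved in \cite{CGGOT}. They show that those inequalities cannot be improved to a logarithmic reduction of the SigSAS that preserves its accuracy on $\bigcup_N\cS_N$.
\end{remark}

For larger targets, a counting argument replaces the factor $k^{-\eta}$ by a logarithmic one in the uniform norm. It also covers fully trained nonlinear networks. Let $\mathcal N_k$ be the set of functionals of the networks ${\bf x}_t=\max\{A{\bf x}_{t-1}+{\bf c}z_t+{\bf d},{\bf 0}\}$ with $k$ neurons, a linear readout, and a unique bounded state sequence for each input.

\begin{proposition}\label{relu}
Fix $p$ and $\rho$. There is $C>0$ such that, for all large $k$ and all $N\geq k^3$,
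\begin{equation*}
\sup_{H\in\cS_N}\inf_{G\in\mathcal G}\|H-G\|_\infty\geq k^{-\gamma_\infty}(\log k)^{-C},
\end{equation*}
both for $\mathcal G=\cR_k$ and for $\mathcal G=\mathcal N_k$.
\end{proposition}

\section{Johnson-Lindenstrauss reduction at high degree}

We now let the degree grow with $N$, so that Lemma \ref{chains}(ii) no longer saves anything. The JL Lemma still depends only logarithmically on the number of inputs, and one could hope for a dimension that is polylogarithmic in $N$ and $p$ at fixed $\rho$ and fixed accuracy. The next result gives the actual tradeoff. Its upper bound inserts an independent projection at every step. This is the construction of \cite{Budzinskiy}, analyzed here with operator norms.

\begin{theorem}\label{stair}
Let $J\geq2$, $1\leq k\leq N$, and $0<\rho<1$. There is a constant $C_J$, depending only on $J$, such that for every $p\geq1$
\begin{equation}\label{stairup}
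\cE_\infty(N,k)\leq\frac{\rho^J}{1-\rho}+C_J\sqrt{\frac{N^{J-2}\log2p}{k^{J-1}}}.
\end{equation}
If $p\geq4N^2$, then
\begin{equation}\label{stairlow}
\cE_\infty(N,k)\geq\frac{\rho^J}{1-\rho}\Bigg(1-2\sqrt{\frac{(k+1)^J}{N^{J-1}}}\Bigg).
\end{equation}
\end{theorem}

Taking $J=\lceil1/(1-\alpha)\rceil$ in the first case below, and $J=2$ in the second, makes both square roots tend to zero.

\begin{corollary}
Fix $\rho$ and let $N\to\infty$ with $4N^2\leq p\leq N^{O(1)}$. If $0<\alpha<1$ and $1/(1-\alpha)$ is not an integer, then
\begin{equation*}
\cE_\infty(N,\lfloor N^\alpha\rfloor)\longrightarrow\frac{\rho^{\lceil1/(1-\alpha)\rceil}}{1-\rho}.
\end{equation*}
If $k/\log N\to\infty$ and $k/\sqrt N\to0$, then $\cE_\infty(N,k)\to\rho^2/(1-\rho)$.
\end{corollary}

The number $\rho^J/(1-\rho)$ is the worst-case error of discarding all the terms of \eqref{series} that involve $J$ or more state transitions. A nearly logarithmic dimension retains one transition. The second one costs dimension $N^{1/2}$, the third $N^{2/3}$, and so on, up to logarithmic factors.

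\section{Conclusion}

We have determined the worst-case compressibility of Euclidean-contracting SAS with linear readouts in two regimes, and compared it with what a fixed reservoir can achieve.
\begin{itemize}
\item At fixed degree, the SigSAS has optimal order among all strongly universal reservoirs, with error $k^{-\theta}$.
\item Random projections applied to the target improve the uniform exponent to $\min\{4\theta,2\theta+1/2\}$. Neither a trained SAS nor a trained rectifier network achieves a larger one.
\item At high degree, $j$ steps of memory cost dimension $N^{1-1/j}$ up to logarithmic factors, and iterated random projections attain this.
\end{itemize}
In both regimes, {\it the JL Lemma yields optimal exponents for the reduction of dynamics, and the resulting saving is a power rather than a logarithm}. We have not treated the intermediate degrees that grow with $N$ but stay below $4N^2$, nor the effect of a bound on the norm of the reduced readout.

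\appendix

\subsection{Proof of Lemma \ref{chains}}

{\bf (i)} For one chain and $c>0$, use states $({\bf x}^1,\ldots,{\bf x}^T)\in\bigoplus_j\R^{k_j}$ with
\begin{equation*}
{\bf x}^1_t=B_1(z_t),\qquad{\bf x}^j_t=cB_j(z_t){\bf x}^{j-1}_{t-1}\quad(2\leq j\leq T).
\end{equation*}
The state matrix is a block shift of norm $c\max_{j\geq2}\vertiii{B_j(z)}$, and ${\bf x}_0^T=c^{T-1}g$. For the first claim, take $c$ small, rescale the readout, and form direct sums. For the second, take $c=\rho$.

{\bf (ii)} For $0\leq t<a$, expand the components of $F$ in the monomials of $s_{t+1},\ldots,s_a$. Let $V_t$ be the span of the coefficients, which are polynomials in $s_1,\ldots,s_t$. Then $k_t:=\dim V_t\leq\min\{q^t,mq^{a-t}\}$. Let $F_t$ be a column that lists a basis of $V_t$, with $F_0=1$, and put $F_a=F$. Each entry of $F_t$ has the form $\sum_{i=0}^ps_t^iv_i$ with $v_i\in V_{t-1}$, so $F_t=B_t(s_t)F_{t-1}$. Finally, $\sum_t\min\{q^t,mq^{a-t}\}$ splits into two geometric sums, each with ratio at most $1/2$ and largest term at most $\sqrt{mq^a}$.

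{\bf (iii)} The frozen inputs determine ${\bf x}_{-T}$, and \eqref{sas} is linear in the augmented state $({\bf x}_t,1)\in\R^{k+1}$. \quad$\blacksquare$

\subsection{Interpolation by contractions}\label{tools}

The lower bounds need matrix polynomials of degree $p$ that are contractions on all of $[-1,1]$ and orthogonal at $q$ points. We obtain them from two classical facts.

The first is due to Fej\'er \cite{Fejer}: there are {\it nodes} $\zeta_1<\cdots<\zeta_q$ in $[-1,1]$ whose Lagrange polynomials satisfy
\begin{equation}\label{fejer}
\sum_{i=1}^q\ell_i(z)^2\leq1,\qquad|z|\leq1.
\end{equation}
Indeed, choose nodes that maximize the Vandermonde determinant. Then $\zeta_1=-1$, $\zeta_q=1$, and $|\ell_i|\leq1$, so $\ell_i'(\zeta_i)=0$ at the interior nodes. The polynomial $\sum_i\ell_i^2-1$ has degree $2p$ and positive leading coefficient. It vanishes at $\pm1$ and doubly at the $p-1$ interior nodes, so it is a positive multiple of $(z^2-1)\prod_{1<i<q}(z-\zeta_i)^2$. This proves \eqref{fejer}.

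We denote by $\mu_0$ the uniform law on the nodes, and we identify a word $\omega=(i_1,\ldots,i_T)\in\{1,\ldots,q\}^T$ with the inputs $(\zeta_{i_1},\ldots,\zeta_{i_T})$.

The second fact is the Jordan-Wigner construction. Index the basis ${\bf e}_\sigma$ of $\R^{2^q}$ by $\sigma\in\mathbb Z_2^q$, let $\delta_i$ be the $i$th generator of $\mathbb Z_2^q$, and put
\begin{equation*}
\Gamma_i{\bf e}_\sigma:=(-1)^{\sigma(1)+\cdots+\sigma(i-1)}{\bf e}_{\sigma+\delta_i}.
\end{equation*}
These matrices are symmetric, anticommute, and square to the identity. Hence $(\sum_ic_i\Gamma_i)^2=(\sum_ic_i^2)\mathbb I$ for real $c_i$, and by \eqref{fejer}, for any signs,
\begin{equation}\label{clifford}
\vertiii{\textstyle\sum_i\pm\ell_i(z)\Gamma_i}\leq1,\qquad|z|\leq1.
\end{equation}

\subsection{Proof of Proposition \ref{universal}}

{\bf (i)} The SigSAS state is an invertible linear image of the vector of all monomials of degree at most $p$ in each of $z_{-l},\ldots,z_0$ \cite[Section II]{CGGOT}. So $\sum_{T\leq l+1}h_T$ is one of its readouts. The other terms add up to at most $\rho^{l+1}/(1-\rho)=k^{-\theta}/(1-\rho)$.

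{\bf (ii)} Take $\mu=\mu_0$ and let $T$ be the least integer with $q^T\geq2k$. Draw independent uniform signs $\varepsilon_{t,i}$ and an independent uniform $\tau\in\mathbb Z_2^q$. Put $D_t(s)=\sum_i\varepsilon_{t,i}\ell_i(s)\Gamma_i$ and
\begin{equation*}
g=\langle{\bf e}_\tau,D_T(s_T)\cdots D_1(s_1){\bf e}_0\rangle.
\end{equation*}
By \eqref{clifford} and Lemma \ref{chains}(i), $H:=\rho^{T-1}g\in\cS_{2^qT}\subset\cS_N$. At a word $\omega$, the value $g(\omega)$ is a deterministic sign times $\prod_t\varepsilon_{t,i_t}$ if $\tau=\sum_t\delta_{i_t}$, and zero otherwise. Therefore $\E[g(\omega)g(\omega')]=2^{-q}{\bf 1}_{\{\omega=\omega'\}}$.

Let $\chi_\omega$ be $q^{T/2}$ times the indicator that the last $T$ inputs form $\omega$. These functions are orthonormal, and $H=\rho^{T-1}q^{-T/2}\sum_\omega g(\omega)\chi_\omega$ almost surely. If $P$ is the orthogonal projection onto the span of the components of $X$, then
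\begin{align*}
\E\|H-PH\|_{2,\mu}^2&=\rho^{2T-2}2^{-q}q^{-T}\sum_\omega\|\chi_\omega-P\chi_\omega\|_{2,\mu}^2\\
&\geq\rho^{2T-2}2^{-q}(1-kq^{-T}).
\end{align*}
Since $q^{T-1}<2k\leq q^T$, this is at least $2^{-q-1}(2k)^{-2\theta}$, and some realization of $H$ attains the bound. If $X$ is random, average over $X$ before choosing $H$. \quad$\blacksquare$

\subsection{Proof of Proposition \ref{three}}\label{proofthree}

Part {\bf (i)} is Lemma \ref{chains}(ii) with $m=1$. For the other parts we make two observations.

First, let $Z=\{\cos(\pi i/(4pT)):0\leq i\leq4pT\}$. Bernstein's inequality for trigonometric polynomials gives $\max_Z|P|\geq(1-\pi/(8T))\max_{[-1,1]}|P|$ when $\deg P\leq p$. Apply this to one variable at a time, and note that $(1-\pi/(8T))^T>1/2$. For $P$ of degree at most $p$ in each of $T$ variables we obtain
\begin{equation}\label{grid}
\|P\|_\infty\leq2\max_{Z^T}|P|,\qquad\mbox{and}\quad|Z^T|\leq e^{\Lambda_T}.
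\end{equation}

Second, given $N\times N$ matrices $Q_1,\ldots,Q_{T-1}$, define
\begin{gather*}
{\bf x}_1={\bf b}(s_1),\qquad{\bf x}_{t+1}=A(s_{t+1})Q_t{\bf x}_t,\\
{\bf y}_t=A(s_{t+1})^\top\cdots A(s_T)^\top{\bf w},\qquad g=\langle{\bf w},{\bf x}_T\rangle.
\end{gather*}
If all the $Q_t$ have rank at most $m$, factoring them shows that $g$ is a $p$-chain of size at most $Tm$. Since $h_T=\langle{\bf y}_1,{\bf x}_1\rangle$ and $\langle{\bf y}_{t+1},{\bf x}_{t+1}\rangle=\langle{\bf y}_t,Q_t{\bf x}_t\rangle$, we have
\begin{equation}\label{telescope}
h_T-g=\sum_{t=1}^{T-1}\langle{\bf y}_t,(\mathbb I-Q_t){\bf x}_t\rangle.
\end{equation}

{\bf (ii)} If $m<C_0\Lambda_T$, take $g=0$. Otherwise put $Q_t=\mathbb I$ for $t\neq a$ and $Q_a=f^\top f$, where $f$ satisfies \eqref{jl1} for the values of ${\bf x}_a$ and ${\bf y}_a$ on $Z^T$. As $\|{\bf x}_a\|\|{\bf y}_a\|\leq\rho^{T-1}$, the error bound follows from \eqref{telescope} and \eqref{grid}.

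Now $g=(f{\bf y}_a)^\top(f{\bf x}_a)$. If $g\neq0$, apply Lemma \ref{chains}(ii) to $f{\bf x}_a$ in the variables $s_1,\ldots,s_a$, and to $f{\bf y}_a$ in the reversed variables $s_T,\ldots,s_{a+1}$. Transposing the second factorization exhibits $g$ as a $p$-chain of size at most $8\sqrt{mq^a}+m+1\leq10\sqrt{mq^a}$.

{\bf (iii)} Let the $s_t$ be i.i.d.\ with law $\mu$. Successively, let $Q_t$ be the orthogonal projection onto $\min\{m,N\}$ leading eigenvectors of $\E[{\bf x}_t{\bf x}_t^\top]$. Then $\|{\bf x}_t\|\leq\rho^{t-1}$, so every discarded eigenvalue is at most $\rho^{2t-2}/m$. The vector ${\bf y}_t$ is independent of ${\bf x}_t$ and has norm at most $\rho^{T-t}$. Each summand of \eqref{telescope} thus has second moment at most $\rho^{2T-2}/m$. We get $\|h_T-g\|_{2,\mu}\leq T\rho^{T-1}m^{-1/2}$, and also $\|h_T-g\|_\infty\leq2\rho^{T-1}$. The inequality $\|\cdot\|_r\leq\|\cdot\|_2^{2/r}\|\cdot\|_\infty^{1-2/r}$ finishes the proof. \quad$\blacksquare$

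\subsection{Proof of Theorem \ref{capacity}}

The map $\Phi$ fixes $\mathbb I$ and preserves traces. Splitting off the traceless part of $X$ shows that, for symmetric $X,Y$ and $j\geq1$,
\begin{equation}\label{mixing}
\Big|\Tr\big(Y\Phi^j(X)\big)-\frac{\Tr X\,\Tr Y}{d}\Big|\leq\lambda^j\|X\|_F\|Y\|_F.
\end{equation}

We work in the Hilbert space of real functions of $\xi_1,\ldots,\xi_L$. Let $V_0$ be the constants and let $V_t$ be the span of the $k_t$ entries of $B_t(\xi_t)\cdots B_1(\xi_1)$. Put ${\bf u}_t=U(\xi_t)\cdots U(\xi_1){\bf u}$. Let $\widehat{\bf u}_t$ be obtained by projecting each coordinate of ${\bf u}_t$ orthogonally onto $V_t$, and define
\begin{equation*}
X_t:=\E[\widehat{\bf u}_t\widehat{\bf u}_t^\top],\qquad\mbox{so that}\quad X_0={\bf u}{\bf u}^\top.
\end{equation*}
Expanding in an orthonormal basis of $V_t$ shows that $X_t$ is positive semidefinite of rank at most $k_t$. Hence
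\begin{equation}\label{rank}
\Tr X_t\leq\sqrt{k_t}\,\|X_t\|_F.
\end{equation}

Every element of $V_t$ is a sum of products $\psi\,\chi(\xi_t)$ with $\psi\in V_{t-1}$. By independence,
\begin{multline*}
\E\big[\psi\,\chi(\xi_t)\,({\bf u}_t-U(\xi_t)\widehat{\bf u}_{t-1})\big]\\
=\E[\chi(\xi_t)U(\xi_t)]\;\E[\psi\,({\bf u}_{t-1}-\widehat{\bf u}_{t-1})]={\bf 0}.
\end{multline*}
So $\widehat{\bf u}_t$ is also the projection of $U(\xi_t)\widehat{\bf u}_{t-1}$ onto $V_t$. Projections do not increase norms, and thus for each ${\bf a}\in\R^d$
\begin{equation*}
\langle{\bf a},X_t{\bf a}\rangle\leq\E\big[\langle{\bf a},U(\xi_t)\widehat{\bf u}_{t-1}\rangle^2\big]=\langle{\bf a},\Phi(X_{t-1}){\bf a}\rangle.
\end{equation*}
Both $X_t$ and $\Phi(X_{t-1})-X_t$ are therefore positive semidefinite, and the trace of their product is nonnegative. With \eqref{mixing} and \eqref{rank} this yields
\begin{align*}
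\|X_t\|_F^2&\leq\Tr\big(X_t\Phi(X_{t-1})\big)\\
&\leq\Big(\lambda+\frac{\sqrt{k_{t-1}k_t}}{d}\Big)\|X_t\|_F\|X_{t-1}\|_F.
\end{align*}
As $\|X_0\|_F\leq1$, the norm $\|X_L\|_F$ is at most the product in \eqref{capineq}. Finally $g\in V_L$, so
\begin{equation*}
(\E[g\varphi])^2=(\E[g\langle{\bf v},\widehat{\bf u}_L\rangle])^2\leq\E[g^2]\,\langle{\bf v},X_L{\bf v}\rangle,
\end{equation*}
and $\langle{\bf v},X_L{\bf v}\rangle\leq\|X_L\|_F$. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{main}(i)}

Constants depend only on $p,\rho,r$. Since $\cE_r\leq1/(1-\rho)$, we may assume that $k$ is large. Let $T_0=\lceil\gamma_r\log k/\log(1/\rho)\rceil$ and $\kappa=\lfloor k/T_0\rfloor$. We discard the terms of \eqref{series} with $T>T_0$, at a cost of at most $k^{-\gamma_r}/(1-\rho)$. We replace each other term by a $p$-chain of size at most $\kappa$. By Lemma \ref{chains}(i), the sum has a realization of the required form.

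If $5q^{T/2}\leq\kappa$, we keep $h_T$ exactly, by Proposition \ref{three}(i). Otherwise put $x=q^{T/4}>\sqrt{\kappa/5}$, so that $\rho^T=x^{-4\theta}$. There are two options.
\begin{itemize}
\item Use Proposition \ref{three}(ii) with $m=\lfloor\kappa^2/(100q^a)\rfloor\leq q^a$, or the zero chain if this number is zero. In both cases the uniform error is at most $CT_0\rho^Tx/\kappa$.
\item Use Proposition \ref{three}(iii) with $m=\lfloor\kappa/T_0\rfloor$ if $r<\infty$, or the zero chain if $r=\infty$. The error is at most $CT_0^{3/2}\rho^T\kappa^{-1/r}$.
\end{itemize}
The better option has error at most $CT_0^{3/2}\psi(x)$, where
\begin{equation*}
\psi(x):=x^{-4\theta}\min\{x/\kappa,\;\kappa^{-1/r}\}.
\end{equation*}
This function is monotone on each side of $x_*=\kappa^{1-1/r}\geq\sqrt\kappa$, and it decreases to the right of $x_*$. Its maximum over $x\geq\sqrt{\kappa/5}$ is therefore one of
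\begin{equation*}
\psi(\sqrt{\kappa/5})\leq C\kappa^{-2\theta-1/2},\qquad\psi(x_*)=\kappa^{-4\theta-(1-4\theta)/r}.
\end{equation*}
Summing over $T\leq T_0$ gives an error of at most $CT_0^{5/2}\kappa^{-\gamma_r}$, which proves the claim. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{main}(ii)}

Put $\beta_r=4\theta+(1-4\theta)/r$. Since $\gamma_r=\min\{\beta_2,\beta_r\}$ and $\cE_r\geq\cE_2$, it suffices to prove the bound with $\beta_r$ in place of $\gamma_r$, for each $r\in[2,\infty]$. We use two published results.
\begin{itemize}
\item {\it Strong convergence} \cite[Theorem 5]{BC}. Take a fixed number of independent uniform $n\times n$ permutation matrices $S_j$. Let them act by $X\mapsto S_jXS_j^\top$ on the matrices that are orthogonal to both the identity and the all-ones matrix. As $n\to\infty$, the norm of any fixed noncommutative polynomial in these operators converges in probability to the norm of the same polynomial in the generators of a free group, taken in the regular representation.
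\item {\it Haagerup's inequality} \cite[Lemma 1.4]{Haagerup}. In that representation, a combination $\sum_wc_ww$ of distinct reduced words of length $\nu$ has norm at most $(\nu+1)(\sum_w|c_w|^2)^{1/2}$.
\end{itemize}

\noindent{\it Step 1: an expander.} Fix an even block length $\nu$, so large that
\begin{equation*}
\lambda:=(\nu+2)\,2^{q/2}q^{-\nu/2}<1/2.
\end{equation*}
For $\omega=(i_1,\ldots,i_\nu)$ put $\sigma_t=\delta_{i_1}+\cdots+\delta_{i_t}\in\mathbb Z_2^q$. Let $\Omega$ be the set of words with $\sigma_\nu=0$. These are the words whose two halves have the same sum, so $|\Omega|\geq2^{-q}q^\nu$ by the Cauchy-Schwarz inequality.

Take one $n\times n$ permutation matrix $S_\sigma$ for each $\sigma\in\mathbb Z_2^q$, and put $S(\omega)=S_{\sigma_\nu}\cdots S_{\sigma_1}$. The path $(\sigma_1,\ldots,\sigma_\nu)$ determines $\omega$. Hence these products correspond to distinct positive words of length $\nu$ in $2^q$ free generators. By Haagerup's inequality, the average of those words over $\Omega$ has norm at most $(\nu+1)|\Omega|^{-1/2}<\lambda$.

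A traceless operator on ${\bf 1}^\perp\subset\R^n$, extended by zero, is orthogonal to the identity and to the all-ones matrix. By strong convergence, for every large $n$ we can thus choose the $S_\sigma$ so that $S(\omega)$, with $\omega$ uniform in $\Omega$, is a $\lambda$-expander on ${\bf 1}^\perp$.

\smallskip\noindent{\it Step 2: the target.} For large $k$, set $n=\lceil(k+1)/\lambda\rceil+1\geq4$. Let $L$ be the least integer with
\begin{equation}\label{choiceL}
(2\lambda)^L\leq n^{-2+2/r}/100,
\end{equation}
and let $T=\nu L$. On $\R^{2^q}\otimes{\bf 1}^\perp$ define
\begin{equation*}
D(z)=\Big(\sum_\sigma{\bf e}_\sigma{\bf e}_\sigma^\top\otimes S_\sigma\Big)\Big(\sum_i\ell_i(z)\Gamma_i\otimes\mathbb I\Big).
\end{equation*}
This polynomial has degree at most $p$, and $\vertiii{D(z)}\leq1$ on $[-1,1]$ by \eqref{clifford}. Put ${\bf u}=(1,0,\ldots,0)^\top-{\bf 1}/n$ and
\begin{equation*}
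\varphi=\langle{\bf e}_0\otimes{\bf u},\;D(s_T)\cdots D(s_1)({\bf e}_0\otimes{\bf u})\rangle.
\end{equation*}
By Lemma \ref{chains}(i), $H:=\rho^{T-1}\varphi\in\cS_{2^qnT}$. For fixed $\nu$ we have $2^qnT=O(k\log k)$, so $H\in\cS_N$ when $k$ is large.

Reading a block $\omega\in\Omega$ sends ${\bf e}_0\otimes{\bf x}$ to ${\bf e}_0\otimes U(\omega){\bf x}$, where $U(\omega)=\pm S(\omega)$ with a sign that depends only on $\omega$. The signs cancel in $\Phi$, so $U$ is a $\lambda$-expander in dimension $d=n-1$.

\smallskip\noindent{\it Step 3: no narrow chain is close to $\varphi$.} In this step the $L$ blocks $\omega_1,\ldots,\omega_L$ are independent and uniform in $\Omega$, and all the norms refer to this law. Then $\varphi=\langle{\bf u},U(\omega_L)\cdots U(\omega_1){\bf u}\rangle$. For a permutation matrix $S$ we have $\langle{\bf u},S{\bf u}\rangle=S_{11}-1/n$. Hence $|\varphi|\in\{1/n,1-1/n\}$ and $|\varphi|\leq2\varphi^2+1/n$.

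By \eqref{mixing} with $X=Y={\bf u}{\bf u}^\top$, the moment $\E[\varphi^2]$ differs from $(n-1)/n^2$ by at most $\lambda^L\leq1/(100n)$. Therefore
\begin{equation*}
\frac1{2n}\leq\E[\varphi^2]\leq\frac2n,\qquad\E|\varphi|\leq\frac5n.
\end{equation*}
As $|\varphi|\leq1$, it follows that $\|\varphi\|_{r'}\leq5n^{-1+1/r}$, where $1/r+1/r'=1$.

We claim that every chain $g$ in $s_1,\ldots,s_T$ of widths at most $k+1$ satisfies
\begin{equation}\label{far}
\|\varphi-g\|_r>n^{-1/r}/20.
\end{equation}
Suppose not. H\"older's inequality gives
\begin{equation*}
\E[g\varphi]\geq\E[\varphi^2]-\|\varphi-g\|_r\|\varphi\|_{r'}\geq\frac1{4n}.
\end{equation*}
Also $\|g\|_2\leq\|\varphi\|_2+\|\varphi-g\|_r\leq2n^{-1/r}$. Multiplying the factors within each block turns $g$ into a chain in $\omega_1,\ldots,\omega_L$. Since $(k+1)/d\leq\lambda$, Theorem \ref{capacity} and \eqref{choiceL} give
\begin{equation*}
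\E[g\varphi]\leq2n^{-1/r}(2\lambda)^{L/2}\leq\frac1{5n}.
\end{equation*}
This contradiction proves \eqref{far}.

\smallskip\noindent{\it Step 4: the exponent.} Let $G\in\cR_k$. By Lemma \ref{chains}(iii), inequality \eqref{far} applies to $g=\rho^{1-T}G$ for each value of the inputs at times $t\leq-T$. Under i.i.d.\ inputs with law $\mu_0$, the last $L$ blocks all lie in $\Omega$ with probability at least $2^{-qL}$. Conditionally on this event, they have the law used in Step 3 and are independent of the earlier inputs. Consequently, for $2\leq r\leq\infty$,
\begin{equation}\label{final}
\cE_r(N,k)\geq2^{-qL}\rho^{T-1}n^{-1/r}/20.
\end{equation}
By the definition of $L$, for fixed $\nu$,
\begin{equation*}
L=\frac{(2-2/r)\log k}{\log(1/(2\lambda))}+O(1),
\end{equation*}
and $\nu^{-1}\log(1/(2\lambda))\to\frac12\log q$ as $\nu\to\infty$. Given $\eta'>0$, we can thus fix $\nu$ so that, for all large $k$,
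\begin{equation*}
T\leq(4-4/r+\eta')\log_qk\qquad\mbox{and}\qquad2^{qL}\leq k^{\eta'}.
\end{equation*}
Since $\rho=q^{-\theta}$ and $n=O(k)$, the right side of \eqref{final} is at least a constant times $k^{-\beta_r-(1+\theta)\eta'}$. It remains to take $\eta'<\eta/(1+\theta)$. \quad$\blacksquare$

\subsection{Proof of Proposition \ref{relu}}

Let $T\leq6\log_2k$. Freeze the inputs at times $t\leq-T$ at zero and regard ${\bf x}_{-T}$ as a free parameter. We first bound the VC dimension of the signs of the elements of $\mathcal G$ on the $q^T$ words.

A network in $\mathcal N_k$ unrolls into a rectifier network with $W=O(k^2T)$ parameters and $T+1$ layers. Its VC dimension is $O(WT\log W)$ by \cite{BHLM}. For $\cR_k$, the output at a word is a polynomial of degree at most $T+2$ in the $O(k^2)$ entries of $A(\zeta_i)$, ${\bf b}(\zeta_i)$, ${\bf w}$, and ${\bf x}_{-T}$. The VC dimension is then $O(k^2\log(T+2))$ by \cite[Theorem 8.3]{AB}. In both cases it is at most $V:=C_1k^2(\log k)^3$, with $C_1=C_1(p)$.

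Let $T=2a$ and $n=q^a$, and let $O$ be an $n\times n$ matrix with $\vertiii{O}\leq1$. Write $\boldsymbol\ell=(\ell_1,\ldots,\ell_q)^\top$. Form the chain that applies ${\bf x}\mapsto{\bf x}\otimes\boldsymbol\ell(s_t)$ for $t\leq a$, then $O$, and then $\mathbb I\otimes\boldsymbol\ell(s_t)^\top$ for $t>a$. By \eqref{fejer} and Lemma \ref{chains}(i), it yields $H_O\in\cS_{3n}$ whose values at the $n^2$ words are the entries of $\rho^{T-1}O$. In both choices of $n$ below, $T\leq6\log_2k$ and $3n\leq k^3$ for large $k$.

First let $n$ be the least power of $q$ with $n>V$, and let $O$ range over the diagonal sign matrices. If all these $H_O$ had approximations with error below $\rho^{T-1}$, then $\mathcal G$ would shatter $n$ words. So the worst-case error is at least $\rho^{T-1}\geq n^{-2\theta}\geq(qV)^{-2\theta}$.

Next let $n$ be the least power of $q$ with $n^2>2V$. By comparison with a Gaussian matrix, a random $n\times n$ sign matrix $S$ has $\E\vertiii{S}\leq\sqrt{2\pi n}$. Hence more than half of all sign matrices have norm at most $6\sqrt n$. By the Sauer-Shelah lemma \cite{AB}, these matrices shatter at least $n^2/2>V$ entries. Taking $O=S/(6\sqrt n)$, the worst-case error is at least $\rho^{T-1}/(6\sqrt n)\geq n^{-2\theta-1/2}/6$, where $n\leq q\sqrt{2V}$.

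Up to powers of $\log k$, the two bounds are $k^{-4\theta}$ and $k^{-2\theta-1/2}$. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{stair}}

{\it Upper bound.} Discard the terms of \eqref{series} with $T>J$, at a cost of at most $\rho^J/(1-\rho)$. Let $m=\lfloor k/J^2\rfloor$. If $m<C_0\Lambda_J$, then $k\leq C_J'\log2p$. Since $k\leq N$, the square root in \eqref{stairup} is then bounded below in terms of $J$, and the zero system suffices.

Otherwise keep $h_1$, which has size one. For $2\leq T\leq J$, use the construction of Appendix \ref{proofthree} with $Q_t=f_t^\top f_t$. Choose the $m\times N$ matrices $f_t$ successively, so that \eqref{jl1} and \eqref{jl2} hold with $\Lambda=\Lambda_J$ for the values of ${\bf x}_t$ and ${\bf y}_t$ on $Z^T$. This is possible because ${\bf x}_t$ involves only $f_1,\ldots,f_{t-1}$, and ${\bf y}_t$ involves none of them. On $Z^T$ we have $\|{\bf y}_t\|\leq1$ and $\|{\bf x}_t\|\leq(2C_0N/m)^{(t-1)/2}$. By \eqref{telescope} and \eqref{grid},
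\begin{equation*}
\|h_T-g\|_\infty\leq2J\sqrt{C_0\Lambda_J/m}\;(2C_0N/m)^{(J-2)/2}.
\end{equation*}
The total size of the chains is at most $J^2m\leq k$, and $m\geq k/(2J^2)$. Summing over $T$ gives \eqref{stairup}.

\smallskip{\it Lower bound.} Index the basis of $\R^N$ by $0,\ldots,N-1$ and let $\nu=\lceil\log_2N\rceil$. For $\xi=(a,\sigma)$ uniform in $\mathbb Z_N\times\{0,1\}^\nu$, define
\begin{equation*}
U(\xi){\bf e}_i=(-1)^{\sigma\cdot i}\,{\bf e}_{(i+a)\bmod N},
\end{equation*}
where $\sigma\cdot i$ is the scalar product of $\sigma$ with the binary digits of $i$. Averaging $UXU^\top$ over $\sigma$ removes the off-diagonal entries, and averaging over $a$ equalizes the diagonal ones. So $U$ is a $0$-expander. Note that $U(\xi){\bf e}_0={\bf e}_a$.

List all the pairs $(\rho U(\xi),{\bf 0})$ and $(\rho\mathbb I,{\bf e}_a)$ as $(A_j,{\bf b}_j)$, $1\leq j\leq M$, where $M=N2^\nu+N\leq2N^2$. The Hermite-Fej\'er fundamental polynomials $F_1,\ldots,F_M$ at the $M$ Chebyshev nodes have degree at most $2M-1<p$. They are nonnegative on $[-1,1]$, they sum to one, and $F_j$ equals one at the $j$th node \cite{Cheney}. By convexity, $A=\sum_jF_jA_j$, ${\bf b}=\sum_jF_j{\bf b}_j$, and ${\bf w}={\bf e}_0$ define a functional $H\in\cS_N$. Each pair in the list is selected by one input value.

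Let $\xi_1,\ldots,\xi_{J+1}$ be independent copies of $\xi$. At all times $t\leq-J$ select the pair $(\rho\mathbb I,U(\xi_1){\bf e}_0)$. At the last $J$ times select $(\rho U(\xi_j),{\bf 0})$ for $j=2,\ldots,J+1$, in this order. Then ${\bf x}_{-J}=U(\xi_1){\bf e}_0/(1-\rho)$, and $H=h\varphi$ with
\begin{equation*}
h=\frac{\rho^J}{1-\rho},\qquad\varphi=\langle{\bf e}_0,U(\xi_{J+1})\cdots U(\xi_1){\bf e}_0\rangle.
\end{equation*}
Here $\varphi\in\{0,\pm1\}$ and $\E[\varphi^2]=\E|\varphi|=1/N$.

Let $G\in\cR_k$ and $\epsilon=\|H-G\|_\infty$. We may assume $\epsilon\leq h$. The state of the reduced system at time $-J$ depends only on $\xi_1$. As in Lemma \ref{chains}(iii), its output on these inputs is a chain $g(\xi_1,\ldots,\xi_{J+1})$ with $k_1=\cdots=k_J=k+1$, and $|g|\leq2h$. Theorem \ref{capacity} with $\lambda=0$ and $d=N$ gives
\begin{equation*}
\frac{h-\epsilon}{N}\leq\E[g\varphi]\leq2h\sqrt{\frac{(k+1)^J}{N^{J+1}}},
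\end{equation*}
which is \eqref{stairlow}. \quad$\blacksquare$

\end{document}
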